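# Does Anyone Second the Motion? Poll Complexity of First-Order Regret for Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Exp4 needs the advice of one expert before it acts. The MYGA algorithm of Allen-Zhu, Bubeck and Li replaces the horizon $T$ in the regret bound by the loss $L$ of the best expert, but it reads all $N$ experts in order to tell majority arms from minority arms. We ask how many experts must be polled, and we answer for large expert classes. With $K$ arms, regret of order $\sqrt{KL\ln N}$ takes $\Theta(\sqrt{KL/\ln N}\,\ln(T/L))$ experts in the worst round and $\Theta(K\ln(T/L))$ on average. We determine the trade-off between poll size and regret up to universal constants. When $L=0$, the optimal regret exponent with polls of size $m$ is $1/(1+\lceil m/K\rceil)$. When the loss and the regret are powers of $T$, we find the exact limit of the optimal average poll size. The lower bounds hold for i.i.d. data.

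## 1 Introduction

We study contextual bandits in which consulting an expert before a decision is costly. There are $K\ge2$ arms, a set $E$ of $N$ experts, and $T$ rounds. Write $\Delta_K$ for the set of distributions on $[K]$. Round $t$ proceeds as follows.

- The adversary, knowing the past, fixes hidden advice $\xi_t^e\in\Delta_K$ for each $e\in E$ and hidden losses $\ell_t\in[0,1]^K$.
- The player *polls* experts one at a time, adaptively, and sees their advice. Let $Q_t$ be the number polled.
- The player chooses an arm $a_t$, then suffers and observes $\ell_t(a_t)$.
- The remaining advice is revealed.

If the experts are policies, $Q_t$ is the number of policies evaluated at decision time. Training between rounds is unrestricted. The regret is $L_T-L_T^*$, where
$$L_T=\mathbb E\sum_{t=1}^T\ell_t(a_t),\qquad L_T^*=\min_{e\in E}\mathbb E\sum_{t=1}^T\langle\xi_t^e,\ell_t\rangle .$$

Exp4 [3] follows one random expert, so it has $Q_t=1$. Its regret is at most $\sqrt{2KT\ln N}$ [4, Theorem 4.2], and for large $N$ unlimited polling does not improve this order [7]. Answering a question of [1], Allen-Zhu, Bubeck and Li [2] replaced $T$ by $L_T^*$, up to logarithmic and additive terms. Their algorithm computes the weighted vote of all the experts and truncates the arms supported by small minorities.

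Some departure from Exp4 is necessary. Marinov [12] recently proved that a player who follows a single expert, chosen before the context is seen, has regret $\Omega(\min\{N,\sqrt T\})$ even when $L_T^*=0$. To our knowledge, the range between one expert and all experts has not been studied. Would a majority of three be enough?

Call a strategy *$(L,R)$-good* if its regret is at most $R$ against every adversary with $L_T^*\le L$. Let $Q_{\max}(L,R)$ be the smallest bound on $\max_tQ_t$ that such a strategy can guarantee against these adversaries. Let $Q_{\rm avg}(L,R)$ be the corresponding infimum for $\frac1T\mathbb E\sum_tQ_t$. Throughout,
$$T\ge64,\qquad N\ge T^3,\qquad D=K\ln N .$$
The lower bounds need some condition on $N$, since polls of size $N$ always suffice. Our strategies are tuned using $L$, $R$ and $T$.

**Theorem 1.1.** *Let $C=10^5$ and $L>0$, and suppose that $C\sqrt{DL}\le R\le\min\{L,\sqrt{DT}\}/C$. Put*
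$$\rho=\frac{\ln(T/L)}{\ln(R^2/(DL))}.$$
*Then, with universal constants,*
$$Q_{\max}(L,R)=\Theta\Big(\frac{K\rho L}{R}\Big),\qquad Q_{\rm avg}(L,R)=\Theta(K\rho).$$
*One strategy attains both bounds.*

Taking $R=C\sqrt{DL}$ gives the two rates in the abstract. In particular, first-order regret requires occasional polls of size polynomial in $L$.

When $L=0$, small polls already help. Let $\pi_m(\gamma)$ be the maximum, over $\zeta\in\Delta_K$, of the probability that the plurality winner of $m$ independent draws from $\zeta$ has mass at most $\gamma$. Ties are broken uniformly.

**Theorem 1.2.** *Let $1\le m\le T$ and $\ln N\le T$. The minimax regret subject to $Q_t\le m$ and $L_T^*=0$ lies between $\Psi/224$ and $2\Psi$, where*
$$\Psi=\inf_{0<\gamma\le1}\Big\{\frac{\ln N}{\gamma}+T\pi_m(\gamma)\Big\}=\Theta_K\Big(\ln N\cdot\Big(\frac T{\ln N}\Big)^{1/(1+\lceil m/K\rceil)}\Big).$$

With two arms, polls of size one or two give exponent $1/2$, polls of size three or four give $1/3$, and so on.

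The average poll size can be determined exactly. Let $B(K,q)$ be the expected number of uniform draws from $[K]$ until some value has appeared $q$ times. This is the generalized birthday number of [11].

**Theorem 1.3.** *Fix $K$, $0<\alpha<1/2$ and $0\le\beta<2\alpha$. Suppose that neither $1/\alpha$ nor $\rho_0=(1-\beta)/(2\alpha-\beta)$ is an integer. If $T\to\infty$ with $\ln N=T^{o(1)}$, then*
$$Q_{\rm avg}(T^\beta,T^\alpha)\longrightarrow\begin{cases}B(K,\lfloor1/\alpha\rfloor)&\text{if }\beta<\alpha,\\[2pt] \lfloor1/\alpha\rfloor+(K-1)\lfloor\rho_0\rfloor&\text{if }\beta>\alpha.\end{cases}$$

For two arms and regret $T^{0.4}$, the limit is $5/2$ for $\beta<0.4$. It is $3$ for $0.4<\beta<0.6$ and $4$ for $0.6<\beta<0.7$.

Players who commit to one expert are studied in [5, 9], and sparse majority votes under full information in [8]. In the limited-advice model of [10], unpolled advice is never revealed, which makes the regret polynomial in $N$.

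Several of our ingredients have precedents. Suppressing minority arms comes from [2]. The soft suppression we use is close to the sampling rules of [12, 14], which require exact vote shares. Waiting for a sampled arm to reappear is the idea of geometric resampling [13], although there it serves to estimate losses. Planting one expert among independent random experts is a standard lower-bound device [9, 10].

## 2 Algorithm Description

### 2.1 Weights and votes

The player keeps weights $w_t$ on the experts. A *vote* is obtained by drawing $e$ with probability proportional to $w_t(e)$, polling it, and drawing an arm from $\xi_t^e$. Votes are therefore independent samples from
$$\zeta_t=\frac1{\|w_t\|_1}\sum_ew_t(e)\,\xi_t^e .$$
A *polling rule* turns a stream of votes into an arm. The vector $\zeta_t$ itself is needed only after the arm is played.

**Algorithm 1.** The inputs are a threshold $\gamma\in(0,1]$ and a polling rule. Set $w_1\equiv1$. In each round:

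1. Choose $a_t$ by the polling rule. Observe $\ell_t(a_t)$ and all the advice.
2. If $\zeta_t(a_t)\le\gamma$, leave the weights unchanged. Otherwise set
$$w_{t+1}(e)=w_t(e)\Big(1-\frac\gamma2\cdot\frac{\ell_t(a_t)\,\xi_t^e(a_t)}{\zeta_t(a_t)}\Big).$$

This is a linear update of the kind used in [6]. It does not involve the probability with which $a_t$ was played.

### 2.2 Seconding

For Theorem 1.2 we use plurality among $m$ votes. Plurality can inflate the probability of an arm by a constant factor, which is too costly when $R\ll L$. The next rule is nearly proportional, yet it almost never selects a tiny minority.

**Definition 2.1.** Fix integers $s\ge1$ and $m\ge2Ks$. An *attempt* draws a deadline $J$ uniformly from $[m]$ and takes one vote, called the *motion*. It then takes up to $J-1$ further votes. As soon as $s$ of them agree with the motion, the attempt stops and the motion *carries*.

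The *seconding rule* makes one attempt and plays the motion if it carries. Otherwise it completes the poll to $m$ votes in total, with counts $n_1,\dots,n_K$, and plays arm $i$ with probability proportional to $(n_i-s)_+$.

**Example 2.2.** Let $K=4$, $s=2$ and $m=20$. If the motion fails and the final counts are $(11,6,2,1)$, the arm is drawn from $(9/13,4/13,0,0)$.

## 3 Preliminaries

All the upper bounds rest on the following lemma.

**Lemma 3.1.** *Suppose that for every vote distribution $\zeta$, the output law $p$ of the polling rule satisfies*
$$p(i)\le A\big(\zeta(i)-\gamma/2\big)\ \text{ whenever }\zeta(i)>\gamma,\qquad\sum_{i:\,\zeta(i)\le\gamma}p(i)\le\delta .$$
*Then Algorithm 1 has $L_T\le AL_T^*+2\ln N/\gamma+\delta T$.*

*Proof.* Put $\eta=\gamma/2$ and $u_t=\ell_t(a_t)\mathbf 1\{\zeta_t(a_t)>\gamma\}$. The update gives $\|w_{t+1}\|_1=(1-\eta u_t)\|w_t\|_1$, so $\ln\|w_{T+1}\|_1\le\ln N-\eta\sum_tu_t$. Since $-\ln(1-y)\le y/(1-y)$, every expert satisfies
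$$-\ln w_{T+1}(e)\le\eta\sum_{t:\,\zeta_t(a_t)>\gamma}\frac{\ell_t(a_t)\,\xi_t^e(a_t)}{\zeta_t(a_t)-\eta}.$$
By the first hypothesis, the right side has expectation at most $\eta A\,\mathbb E\sum_t\langle\xi_t^e,\ell_t\rangle$. As $w_{T+1}(e)\le\|w_{T+1}\|_1$, we get $\mathbb E\sum_tu_t\le AL_T^*+\ln N/\eta$. The remaining rounds cost at most $\delta T$ in expectation. ∎

All the lower bounds use games of the following form.

**Definition 3.2.** Fix $0<\gamma\le1/2$. A *scenario* is a pair $\theta=(\zeta,\mu)\in\Delta_K\times[0,1]^K$. Its *traps* are the arms with $\zeta(i)\le\gamma$. A *trap game* is specified by a finitely supported law $\nu$ on scenarios.

First an expert $e^*$ is drawn uniformly. Then, independently in each round, we draw $\theta_t=(\zeta_t,\mu_t)\sim\nu$, independent votes $X_t^e\sim\zeta_t$ for $e\in E$, and a fair bit $Y_t$. Expert $e$ advises the arm $X_t^e$. The losses are
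$$\ell_t(i)=\begin{cases}Y_t\,\mathbf 1\{X_t^{e^*}\ne i\}&\text{if $i$ is a trap},\\ \mu_t(i)&\text{otherwise.}\end{cases}$$

For each value of $e^*$ this is an i.i.d. adversary. It therefore suffices to prove lower bounds on average over $e^*$. We may assume that no expert is polled twice in a round.

Let $\mathcal G_t$ be generated by $e^*$, the player's random seed, all earlier rounds, and the answers to the poll of round $t$. Given the seed and the past, the poll is a deterministic decision tree. Hence, if it returns $n_i$ votes for arm $i$,
$$\mathbb P(\theta_t=\theta\mid\mathcal G_t)\ \propto\ \nu(\theta)\prod_i\zeta(i)^{n_i}.\tag{3.1}$$
Given $\mathcal G_t$ and $\theta_t$, the unpolled votes are still independent with law $\zeta_t$.

Let $\tau$ be the first round in which $e^*$ is polled, and let $F=\{\tau\le T\}$. Let $U_t\in\mathcal G_t$ be the event that $e^*$ is polled in round $t$ and votes for $a_t$. Define
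$$x_t=\mathbb P(a_t\text{ is a trap}\mid\mathcal G_t),\qquad Z=\mathbb E\sum_tx_t\mathbf 1_{U_t^c}.$$
On $U_t^c$, a played trap has conditional expected loss at least $(1-\gamma)/2\ge1/4$. In particular,
$$L_T\ge Z/4.\tag{3.2}$$

The player cannot find $e^*$ without playing many traps.

**Lemma 3.3.** *If $\mathbb E\sum_tQ_t\le T^2$, then $\mathbb P(F)\le2N^{-1/9}+7\gamma Z/\ln N$.*

*Proof.* Call round $t$ an *$e$-hit* if $a_t$ is a trap and $X_t^e=a_t$. Put $h=\frac19\log_2N$. We split $F$ into three events.

First, in a round $t<\tau$ the vote of $e^*$ is unpolled, so a played trap is an $e^*$-hit with conditional probability at most $\gamma$. The expected number of $e^*$-hits before $\tau$ is thus at most $\gamma Z$. This number exceeds $h$ with probability at most $\gamma Z/h\le7\gamma Z/\ln N$.

Second, $\mathbb P(\sum_tQ_t>N^{7/9})\le T^2N^{-7/9}\le N^{-1/9}$.

Third, let $\mathcal A_{e,t}$ be the event that $e$ is first polled in round $t$, within the first $N^{7/9}$ queries of the game, and after at most $h$ $e$-hits. Write $\mathbb P_e$ for the law given $e^*=e$. Write $\mathbb P_0$ for the law of the game in which every trap has loss $Y_t$.

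The event $\mathcal A_{e,t}$ is determined by the seed, the scenarios and votes up to round $t$, and the losses observed before round $t$. The likelihoods of this record under $\mathbb P_e$ and $\mathbb P_0$ differ only at $e$-hits, where their ratio is at most $2$. Hence $\mathbb P_e(\mathcal A_{e,t})\le2^h\,\mathbb P_0(\mathcal A_{e,t})$. At most $N^{7/9}$ of these events occur together, so
$$\frac1N\sum_{e,t}\mathbb P_e(\mathcal A_{e,t})\le\frac{2^hN^{7/9}}N=N^{-1/9}.$$
Adding the three bounds proves the lemma. ∎

## 4 Proof of the Zero-Loss Case

We prove Theorem 1.2 first, since it shows how the two lemmas fit together. Write $\pi=\pi_m$. The maximum defining $\pi$ is attained, by upper semicontinuity.

### 4.1 Plurality suffices

The plurality winner has at least $m/K$ votes, so Markov's inequality gives $p(i)\le K\zeta(i)$. Lemma 3.1 applies with $A=2K$ and $\delta=\pi(\gamma)$, and gives
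$$L_T\le2KL_T^*+2\ln N/\gamma+T\pi(\gamma).\tag{4.1}$$
Optimizing $\gamma$ proves the upper bound.

### 4.2 Plurality is optimal

Fix $\gamma\le1/2$ and a distribution $\zeta$ attaining $\pi(\gamma)$. Consider the trap game in which $\zeta_t$ is a uniformly random permutation of $\zeta$ and $\mu_t=0$. The expert $e^*$ has zero loss.

We claim that, conditionally on $e^*$, the seed and the past, the player chooses a trap with probability at least $\pi(\gamma)$. For this claim we may pad the poll to $m$ votes. If $n_i\ge n_j$ and $u\le\gamma<u'$, then $u^{n_i}(u')^{n_j}\le(u')^{n_i}u^{n_j}$. Pairing permutations that differ by a swap of $i$ and $j$ in (3.1) shows that $i$ is no more likely to be a trap than $j$. So plurality minimizes the probability of choosing a trap, and its probability is $\pi(\gamma)$.

The claim gives
$$Z\ge\sum_t\big(\pi(\gamma)\,\mathbb P(\tau\ge t)-\mathbb P(\tau=t)\big)\ge T\pi(\gamma)\,\mathbb P(F^c)-1 .$$
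Our assumptions imply $2N^{-1/9}\le1/2$. Using Lemma 3.3 if $\mathbb P(F)\ge3/4$ and the last display otherwise, we obtain
$$Z\ge\min\Big\{\frac{\ln N}{28\gamma},\ \frac{T\pi(\gamma)}4-1\Big\}.$$

If $\Psi\ge4\ln N$, take $\gamma=2\ln N/\Psi$. Then $T\pi(\gamma)\ge\Psi/2$ and $\Psi\ge10$, so $Z\ge\Psi/56$. If $\Psi<4\ln N$, take $\gamma=1/2$. Then $\pi(\gamma)=1$, so $Z\ge\ln N/14\ge\Psi/56$. In both cases (3.2) gives regret at least $\Psi/224$.

### 4.3 The exponent

Let $r=\lceil m/K\rceil$. The winner has at least $r$ votes, so $\pi(\gamma)\le K\binom mr\gamma^r\le(eK^2\gamma)^r$.

For $\gamma\le1/K$, give arm 1 mass $\gamma$ and split the rest equally. Some sequence of $m$ votes gives arm 1 exactly $r$ votes and every other arm at most $r$. It has probability at least $\gamma^rK^{-(m-r)}$, and arm 1 then wins with probability at least $1/K$. Thus $\pi(\gamma)\ge(\gamma/K^K)^r$. This also holds for $\gamma>1/K$, where $\pi(\gamma)=1$.

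Balancing these two bounds against $\ln N/\gamma$ gives
$$K^{-K}\le\frac{\Psi}{\ln N\,(T/\ln N)^{1/(r+1)}}\le eK^2+1 .$$
This proves Theorem 1.2. ∎

## 5 Proof of Theorem 1.1

### 5.1 Properties of seconding

For fixed $m$, define $g_s(z)=\frac1m\mathbb E(\mathrm{Bin}(m,z)-s)_+$.

**Lemma 5.1.** *For $s\ge1$ we have $z-s/m\le g_s(z)\le\frac z2(emz/s)^s$. If $em\gamma\le s$ and $z\ge\gamma$, then $g_s(z)\le z-\gamma/2$.*

*Proof.* The lower bound is immediate. Since $(n-s)_+\le\binom n{s+1}$ and $(s+1)!\ge2(s/e)^s$,
$$g_s(z)\le\frac{(mz)^{s+1}}{m\,(s+1)!}\le\frac z2\Big(\frac{emz}s\Big)^s.$$
Finally, $z-g_s(z)=\frac1m\mathbb E\min\{\mathrm{Bin}(m,z),s\}$ is nondecreasing in $z$. By the last display it is at least $\gamma/2$ at $z=\gamma$. ∎

**Lemma 5.2.** *An attempt carries arm $i$ with probability $g_s(\zeta(i))$. The seconding rule takes at most $m$ votes, and at most $1+2Ks$ in expectation. If $em\gamma\le s$, then Algorithm 1 with this rule satisfies*
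$$L_T-L_T^*\le\frac{2Ks}mL_T^*+\frac{2\ln N}\gamma+TK\gamma\Big(\frac{em\gamma}s\Big)^s.\tag{5.1}$$

*Proof.* Generate votes $V_1,\dots,V_m$ in advance. Use $V_J$ as the motion and $V_1,\dots,V_{J-1}$ as the further votes. Exactly $(n_i-s)_+$ positions hold a vote for $i$ that is preceded by at least $s$ other votes for $i$. Given the votes, the attempt therefore carries $i$ with probability $(n_i-s)_+/m$. This proves the first claim, and shows that the attempt fails with probability at most $Ks/m$.

A motion for arm $i$ uses at most $s/\zeta(i)$ further votes in expectation. An attempt thus costs at most $1+Ks$ in expectation. Completing the poll after a failure adds at most $m\cdot Ks/m$.

Given the votes, both branches of the rule select $i$ in proportion to $(n_i-s)_+$. These numbers sum to at least $m-Ks$. Hence
$$p(i)\le A\,g_s(\zeta(i)),\qquad A=\frac m{m-Ks}\le1+\frac{2Ks}m\le2.$$
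Lemmas 5.1 and 3.1 now give (5.1). ∎

### 5.2 A game in which short polls are useless

We construct a game with three kinds of minority arms. *Good* arms are better than the majority arm. *Traps* have much less support and are much worse. *Decoys* have slightly more support and are moderately worse. In a short poll, a minority arm with few votes is too likely to be a trap, and one with many votes is too likely to be a decoy. The planted expert avoids the cost of the traps, and so it beats the majority arm.

Fix $0<\varepsilon\le1/10$ and an integer $r\ge1$. Put
$$k=K-1,\quad\sigma=\frac R{\varepsilon^3kL},\quad\lambda=\frac{\varepsilon L}T,\quad b=e^{\varepsilon/r},\quad d=\frac{1-2\varepsilon}{\varepsilon b}\,e^{\varepsilon^2-\varepsilon}.$$
Suppose that $0<\gamma<\sigma$ and
$$R\le\frac{\varepsilon^4L}2,\qquad\gamma\le\frac{\varepsilon^2\ln N}{224R},\qquad\Big(\frac\gamma\sigma\Big)^r\ge\frac{16L}T,\qquad4N^{-1/9}\le\varepsilon^2.\tag{5.2}$$

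A scenario has a uniformly random *majority arm*. Each of the other $k$ arms independently receives one of three types.

| Type | Probability | Mass | Loss |
|---|---|---|---|
| good | $1-2\varepsilon$ | $\sigma$ | $0$ |
| decoy | $\varepsilon$ | $b\sigma$ | $(1+d)\lambda$ |
| trap | $\varepsilon$ | $\gamma$ | as in Definition 3.2 |

The majority arm has loss $\lambda$ and takes the remaining mass, which is at least $1-2k\sigma\ge1-\varepsilon$. Since $(1+d)\lambda\le L/T\le1/16$, the losses are valid and $e^*$ has total loss at most $L$.

**Lemma 5.3.** *Let $m_0=\varepsilon r/(2\sigma)$ and $W=\frac1T\mathbb E\sum_tQ_t\mathbf 1\{Q_t\ge m_0\}$. In this game, every $(L,R)$-good strategy with $\mathbb E\sum_tQ_t\le T^2$ satisfies*
$$W\ge(1-9\varepsilon)kr\qquad\text{and}\qquad Z\le32RW/\varepsilon .$$

*Proof.* Put $G=k\sigma\lambda T=R/\varepsilon^2$ and $v=(1+3\varepsilon)\varepsilon\sigma/r$.

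*The expert's loss.* In each round, the expected loss of $e^*$ is
$$\lambda-k\lambda\big(\varepsilon\gamma+(1-2\varepsilon)\sigma-\varepsilon bd\sigma\big)\le\lambda-k\lambda\sigma(1-2\varepsilon)\big(1-e^{\varepsilon^2-\varepsilon}\big).$$
Since $1-e^{\varepsilon^2-\varepsilon}\ge\varepsilon(1-\varepsilon)(1-\varepsilon/2)$, its expected total loss is at most
$$\lambda T-\varepsilon(1-4\varepsilon)G.\tag{5.3}$$

*The player's loss on $U_t^c$.* Let $j$ be the number of polled votes for $a_t$. Let $y$ and $y'$ be the probabilities, given $\mathcal G_t$, that $a_t$ is good and that it is a decoy. As $\lambda\le1/16$,
$$\mathbb E[\ell_t(a_t)\mid\mathcal G_t]-\lambda\ \ge\ \Big(\frac14-\lambda\Big)x_t-\lambda y+\lambda dy'\ \ge\ \frac{x_t}8+\frac{x_t}{16}-\lambda(y-dy').$$

Take a scenario in which $a_t$ is good, and change the type of that arm only. Changing it to a trap increases the majority mass. Changing it to a decoy multiplies the majority mass by at least
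$$\exp\Big(-\frac{(b-1)\sigma}{1-\varepsilon}\Big)\ge e^{-v},$$
because $b-1\le(1+\varepsilon)\varepsilon/r$. Summing (3.1) over these scenarios gives
$$x_t\ge\varepsilon(\gamma/\sigma)^j\,y,\qquad dy'\ge e^{\varepsilon^2-\varepsilon}\,b^{j-1}e^{-vQ_t}\,y .$$

If $j\le r$, the first inequality and (5.2) give $x_t/16\ge\lambda y$. If $j>r$, then $b^{j-1}\ge e^\varepsilon$, and the second inequality gives
$$y-dy'\le y\big(1-e^{\varepsilon^2-vQ_t}\big)\le(vQ_t-\varepsilon^2)_+\le vQ_t\mathbf 1\{Q_t\ge m_0\}.$$
The last step uses $vm_0\le\varepsilon^2$. In both cases, on $U_t^c$,
$$\mathbb E[\ell_t(a_t)\mid\mathcal G_t]\ge\lambda+x_t/8-\lambda vQ_t\mathbf 1\{Q_t\ge m_0\}.\tag{5.4}$$

*The player's loss on $U_t$.* Here the loss equals $\lambda$ unless $e^*$ votes for a minority arm, and it is always nonnegative. Whether $e^*$ is polled in round $t$ does not depend on its own vote in that round. So the probability that it is polled and votes for a minority arm is at most $2k\sigma\,\mathbb P(F)$.

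*Summing over rounds.* Together with (5.4), this gives
$$L_T\ge\lambda T+\frac Z8-(1+3\varepsilon)\,\varepsilon G\,\frac W{kr}-2G\,\mathbb P(F).$$
Lemma 3.3 and (5.2) show that $2G\,\mathbb P(F)\le R+Z/16$. The strategy is good, so $L_T$ exceeds (5.3) by at most $R$. Substituting $\varepsilon G=R/\varepsilon$ and rearranging,
$$(1+3\varepsilon)\frac W{kr}\ge1-6\varepsilon+\frac{\varepsilon Z}{16R}.$$
Both claims follow. ∎

### 5.3 Putting the bounds together

Let $\kappa=R^2/(DL)$. The hypotheses of Theorem 1.1 imply
$$\kappa\ge C^2,\qquad T/L\ge C^2\kappa,\qquad L\ge R\ge K,\qquad1\le\rho\le\ln(T/L).$$

*Upper bounds.* Choose $s=\lceil2\rho\rceil$, $m=s\lceil6KL/R\rceil$ and $\gamma=6\ln N/R$. Then $em\gamma/s\le42e/\kappa\le\kappa^{-1/2}$, so $(em\gamma/s)^s\le L/T$. The three terms of (5.1) are at most $R/3$, $R/3$ and $6R/\kappa$. The strategy is therefore $(L,R)$-good. Its polls have size at most $21K\rho L/R$ and mean at most $7K\rho$.

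*Lower bounds.* Choose
$$\varepsilon=\frac1{10},\qquad\gamma=\frac{\ln N}{22400R},\qquad r=\Big\lfloor\frac{\ln(T/L)}{\ln(C^2\kappa)}\Big\rfloor .$$
Then $r\ge\max\{1,\rho/4\}$, and
$$\frac\gamma\sigma=\frac{k/K}{2.24\cdot10^7\,\kappa}\in\Big[\frac{16}{C^2\kappa},\,1\Big).$$
This gives the third condition in (5.2). The others follow from $R\le L/C$, the choice of $\gamma$, and $T\ge C^4$.

If $\mathbb E\sum_tQ_t\le T^2$, Lemma 5.3 shows that the average poll size is at least $kr/10\ge K\rho/80$. Since $W>0$, with positive probability some poll has size at least
$$m_0=\frac{rkL}{20000R}\ge\frac{K\rho L}{160000R}.\tag{5.5}$$
If $\mathbb E\sum_tQ_t>T^2$, both conclusions hold because $T\ge L\ln(T/L)\ge K\rho L/R\ge K\rho$. This proves Theorem 1.1. ∎

We can now settle the case of a majority of three, or of any fixed size.

**Corollary 5.4.** *For $1\le m\le T$ and $\ln N\le T$, the minimax regret subject to $Q_t\le m$ and $L_T^*\le L$ is*
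$$\Theta_{K,m}\Big(\min\Big\{\sqrt{T\ln N},\ L+\ln N\cdot\Big(\frac T{\ln N}\Big)^{1/(1+\lceil m/K\rceil)}\Big\}\Big).$$

*Proof.* Exp4 and (4.1) give the upper bound. Given Theorem 1.2, it remains to prove a lower bound of order $L'=\min\{L,\sqrt{T\ln N}\}$. Put $M=160000m$. If $L'\ge C^2M^2D$, the pair $(L',L'/M)$ satisfies the hypotheses of Theorem 1.1, and (5.5) gives $Q_{\max}(L',L'/M)>m$. Otherwise $L'=O_{K,m}(\ln N)$, and Theorem 1.2 suffices. ∎

## 6 The Exact Average Poll Size

We prove Theorem 1.3. Put $L=T^\beta$, $R=T^\alpha$ and $q=\lfloor1/\alpha\rfloor\ge2$. Implied constants may depend on $K$, $\alpha$, $\beta$ and $\varepsilon$, and $T$ is assumed large.

### 6.1 Upper bounds

We run Algorithm 1 with $\gamma=6\ln N/R=T^{-\alpha+o(1)}$.

**The case $\beta<\alpha$.** Take votes until some arm has $q$ of them, and play that arm. At most $Kq$ votes are used, so $p(i)\le Kq\,\zeta(i)$. Lemma 3.1 applies with $A=2Kq$ and $\delta=K(Kq\gamma)^q$. Since $1-\alpha q<\alpha$,
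$$L_T\le2KqL+R/3+T^{1-\alpha q+o(1)}\le R .$$

Let the votes arrive as a unit-rate Poisson process. The expected number taken equals the expected stopping time, which is
$$\int_0^\infty\prod_{i=1}^K\mathbb P\big(\mathrm{Poi}(u\zeta(i))<q\big)\,du .$$
The function $z\mapsto\mathbb P(\mathrm{Poi}(z)<q)$ is the tail of a log-concave gamma density, and so it is log-concave. The integrand is therefore largest for uniform $\zeta$, where the integral equals $B(K,q)$.

**The case $\beta>\alpha$.** Put $s=\lfloor\rho_0\rfloor$, $m=\lceil6KsL/R\rceil$ and $m'=\lceil\ln T\rceil$. We have
$$\rho_0=1+\frac{1-2\alpha}{2\alpha-\beta}>\frac1\alpha-1,$$
so $s\ge q-1$. Also $m\gamma=T^{\beta-2\alpha+o(1)}\to0$.

We modify Definition 2.1 in two ways. First, subject to the deadline, a motion also carries as soon as it has $q-1$ agreeing votes among the first $m'$ further votes. Second, a failed attempt is followed by a fresh attempt, until one carries.

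Let $f(z)$ be the probability that an attempt carries a given arm of mass $z$. Then
$$g_s(z)\le f(z)\le\min\big\{g_1(z),\ g_s(z)+z(m'z)^{q-1}\big\}.$$
An attempt succeeds with probability at least $1-Ks/m$. Thus $p(i)\le Af(\zeta(i))$, where $A=m/(m-Ks)\le1+R/(3L)$. By Lemma 5.1, applied to $g_1$ and to $g_s$, the hypotheses of Lemma 3.1 hold with this $A$ and with
$$T\delta=2TK\gamma\big((em\gamma)^s+(m'\gamma)^{q-1}\big)\le T^{1-\alpha+o(1)}\big(T^{-s(2\alpha-\beta)}+T^{-(q-1)\alpha}\big).$$
Both $s(2\alpha-\beta)$ and $(q-1)\alpha$ exceed $1-2\alpha$. Hence $T\delta=o(R)$, and the strategy is $(L,R)$-good.

It remains to count votes. A motion of mass $z$ uses at most $s/z$ further votes in expectation. The heaviest arm has $z\ge1/K$, so by Markov's inequality its wait for $q-1$ agreeing votes exceeds $m'$ with probability at most $Kq/m'$. A motion for this arm therefore uses at most $(q-1+sKq/m')/z$ further votes in expectation. Averaging over the motion, an attempt costs at most
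$$1+(q-1)+(K-1)s+o(1).$$
The expected number of attempts is $1+o(1)$, and Wald's identity gives the upper bound.

### 6.2 Lower bounds

Fix $\varepsilon\le1/10$ and set $\gamma=1/R$. We may restrict attention to good strategies whose average poll size is bounded as $T\to\infty$.

**Claim 6.1.** *Suppose that $Z=O(R)$, and that $S_t\in\mathcal G_t$ are events on which $x_t\ge c\gamma^{q-1}$, for a constant $c>0$. Then $\frac1T\sum_t\mathbb P(S_t)\to0$.*

*Proof.* Splitting according to $U_t$ gives
$$\frac1T\sum_t\mathbb P(S_t)\le\mathbb P(F)+\frac Z{cT\gamma^{q-1}}.$$
The first term tends to zero by Lemma 3.3. The second is $O(T^{\alpha q-1})$, and $\alpha q<1$ because $1/\alpha$ is not an integer. ∎

**The case $\beta<\alpha$.** Let $\mu_t=0$. With probability $1-\varepsilon$, let $\zeta_t$ be uniform. Otherwise give a uniformly random arm mass $\gamma$ and split the rest equally. The expert $e^*$ has zero loss, so $Z\le4R$ by (3.2).

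Let $S_t$ be the event that no arm receives $q$ votes in the poll. On $S_t$, formula (3.1) gives $x_t\ge\frac\varepsilon K\gamma^{q-1}K^{-Kq}$, so the claim applies.

Extend the poll by fresh votes to an infinite sequence, which is i.i.d. given $\zeta_t$. Let $\Gamma_t\le Kq$ be the first time that some arm has $q$ votes. Then $Q_t\ge\Gamma_t-Kq\mathbf 1_{S_t}$ and $\mathbb E\Gamma_t\ge(1-\varepsilon)B(K,q)$. The average poll size is thus at least $(1-\varepsilon)B(K,q)-o(1)$.

**The case $\beta>\alpha$.** Use the game of Section 5.2 with $r=\lfloor\rho_0\rfloor$. Here $\gamma/\sigma=\Theta(T^{\beta-2\alpha})\to0$, and $r(2\alpha-\beta)<1-\beta$ because $\rho_0$ is not an integer. Also $R=o(L)$ and $\ln N\to\infty$, so (5.2) holds for large $T$. Lemma 5.3 gives $W\ge(1-9\varepsilon)(K-1)r$ and $Z=O(R)$.

Let $S_t=\{Q_t<q\}$. Every arm is a trap with prior probability at least $\varepsilon/2$, and every mass is at least $\gamma$. So (3.1) gives $x_t\ge\frac\varepsilon2\gamma^{q-1}$ on $S_t$, and by the claim the expected fraction of rounds with $Q_t<q$ tends to zero. The expected fraction with $Q_t\ge m_0$ also tends to zero, by Markov's inequality, since $m_0\to\infty$. Therefore
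$$\frac1T\mathbb E\sum_tQ_t\ \ge\ W+\frac qT\sum_t\mathbb P(q\le Q_t<m_0)\ \ge\ (1-9\varepsilon)(K-1)\lfloor\rho_0\rfloor+q-o(1).$$

Letting $\varepsilon\to0$ in both cases completes the proof of Theorem 1.3. ∎

## References

[1] A. Agarwal, A. Krishnamurthy, J. Langford, H. Luo and R. Schapire. Open problem: First-order regret bounds for contextual bandits. COLT 2017.

[2] Z. Allen-Zhu, S. Bubeck and Y. Li. Make the minority great again: First-order regret bound for contextual bandits. ICML 2018.

[3] P. Auer, N. Cesa-Bianchi, Y. Freund and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 2002.

[4] S. Bubeck and N. Cesa-Bianchi. Regret analysis of stochastic and nonstochastic multi-armed bandit problems. *Foundations and Trends in Machine Learning*, 2012.

[5] N. Cesa-Bianchi, K. Eldowa, E. Esposito and J. Olkhovskaya. Improved regret bounds for bandits with expert advice. arXiv:2406.16802.

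[6] N. Cesa-Bianchi, Y. Mansour and G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 2007.

[7] Z. Chase, S. Ito and I. Mehalel. A tight lower bound for non-stochastic multi-armed bandits with expert advice. arXiv:2511.00257.

[8] S. Hanneke, R. Livni and S. Moran. Online learning with simple predictors and a combinatorial characterization of minimax in 0/1 games. COLT 2021.

[9] S. Ito. On the minimax regret for contextual linear bandits and multi-armed bandits with expert advice. NeurIPS 2024.

[10] S. Kale. Multiarmed bandits with limited expert advice. COLT 2014.

[11] M. Klamkin and D. Newman. Extensions of the birthday surprise. *Journal of Combinatorial Theory*, 1967.

[12] T. Marinov. Oracle-efficient first-order regret bounds for general agnostic contextual bandits. arXiv:2612.44162.

[13] G. Neu and G. Bartók. Importance weighting without importance weights: An efficient algorithm for combinatorial semi-bandits. *Journal of Machine Learning Research*, 2016.

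[14] M. Zhang, Y. Zhang, H. Luo and P. Mineiro. Near-optimal first-order regret for bandits with feedback graphs. arXiv:2610.40861.
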